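# Close Pairs Slow Accelerated Block Gauss-Seidel on Smooth Kernels up to Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu et al. [1] showed that momentum accelerates block Gauss-Seidel with $p$ random coordinates out of $n$. The gain is governed by a parameter $\nu\ge n/p$, for which they asked for sharper bounds. We determine its order for kernel ridge regression with a small ridge $\lambda$, a Matérn kernel of smoothness above one, and sufficiently many evenly spread points in dimension $d\ge2$. Let $\kappa$ be the ratio of a block's typical interpolation variance to $\lambda$. Then $p\nu/n$ has order $\kappa$ (up to logarithms) for $d=2$, $\sqrt\kappa$ for $d=3$, $\log\kappa$ for $d=4$, and $1$ for $d\ge5$.

When $n$ exceeds a fixed power of $p/\lambda$, the same orders give the optimal mean-square rate among all methods that fix the input and weight of each exact block solve before drawing the block. In the plane, such methods gain at most a factor $\log^2\kappa$ over plain Gauss-Seidel. For fixed $p$ and $\lambda\to0$, they are arbitrarily slower than accelerated Gauss-Seidel on *every* fixed partition. In the same regime, damping the blocks removes the obstruction.

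## 1 Introduction

Block Gauss-Seidel solves a positive definite system $Ax=b$ by repeatedly solving the subsystem on $p$ of the $n$ coordinates. With a fresh uniformly random block at each step, it needs $O(\mu^{-1}\log(1/\varepsilon))$ iterations, where $\mu$ is the smallest eigenvalue of an expected projector. Tu et al. [1] reduced this to $O(\sqrt{\nu/\mu}\log(1/\varepsilon))$ using momentum. Their second-moment parameter $\nu$ lies between $n/p$, which gives full acceleration, and $1/\mu$, which gives none.

They left two questions open. The first is how large $\nu$ really is. Their bound involves the worst-conditioned block, while their experiments on high-dimensional kernel regression suggested better behavior. The second is whether random sampling always needs at most as many iterations as a fixed partition. Later analyses control $\nu$ by randomly rotating the system or regularizing the blocks [5, 6, 7], and so do not settle the behavior of the original method.

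Our first contribution is the order of $\nu$ for Matérn kernel matrices on evenly spread data, with constants independent of $n$, $p$ and the ridge. For smoothness above one, $\nu$ stays $O(n/p)$ as the ridge shrinks if $d\ge5$, and does not if $2\le d\le4$.

The mechanism is simple. A sampled point has another within $\delta$ times the typical spacing with probability about $\delta^d$. Such a pair inflates the inverse of the block by $\delta^{-2}$. Acceleration depends on the second moment of this inverse, and hence on $\int\delta^{-4}\delta^{d-1}\,\mathrm d\delta$. The work lies in showing that larger clusters, holes in the sample, and long-range interactions contribute no more than pairs do.

We then show that for dense data the obstruction is intrinsic. No predetermined choice of momentum, memory, batching or restarts achieves a mean-square time constant below order $\nu$, up to logarithms in the plane. A retuned version of the algorithm of [1] attains this bound. For $d\ge3$ it improves polynomially on $\sqrt{\nu/\mu}$.

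Finally, we answer the second question negatively in a strong form. A block diagonal matrix obviously favors one particular partition. On our planar instances with large blocks, random sampling beats every partition without momentum and loses to every partition with momentum.

## 2 Background

### 2.1 Existing rates for block Gauss-Seidel

Let $x_*=A^{-1}b$ and $m=n/p$. We call $m$ iterations a *pass*. For $J\subseteq[n]$ with column selector $S$, put $A_J=S^{\mathsf T}AS$ and $H_J=SA_J^{-1}S^{\mathsf T}$. Let $H=H_J$ for a uniformly random $J$ of size $p$, and define

$$G=\mathbb E[H],\qquad \mu=\lambda_{\min}(GA),\qquad \nu=\lambda_{\max}\big(\mathbb E[(G^{-1/2}HG^{-1/2})^2]\big).$$

Equivalently, $\nu$ is the least number with $\mathbb E[HG^{-1}H]\preceq\nu G$.

Let $H_0,H_1,\dots$ be independent copies of $H$. The plain iteration $x_{k+1}=x_k-H_k(Ax_k-b)$ contracts $\mathbb E\|x_k-x_*\|_A^2$ by $1-\mu$ per step [2]. The accelerated iteration has parameters $\hat\mu,\tau$ and starts from $y_0=z_0=x_0$:

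$$\begin{aligned}
x_{k+1}&=(y_k+\tau z_k)/(1+\tau),\\
y_{k+1}&=x_{k+1}-H_k(Ax_{k+1}-b),\\
z_{k+1}&=(1-\tau)z_k+\tau x_{k+1}-(\tau/\hat\mu)H_k(Ax_{k+1}-b).
\end{aligned}\tag{1}$$

For the *standard tuning* $\hat\mu=\mu$, $\tau=\sqrt{\mu/\nu}$, the proof of [1, Theorem 3.5] gives

$$\mathbb E\|y_k-x_*\|_A^2\le2(1-\tau)^k\|x_0-x_*\|_A^2.\tag{2}$$

The time constants $1/\mu$ and $\sqrt{\nu/\mu}$ have the right order for these two iterations [1, Propositions 3.3 and 3.6].

If blocks are instead drawn uniformly from a fixed partition $J_1,\dots,J_m$, then (2) holds with $\nu$ replaced by $m$ and $\mu$ replaced by

$$\mu_{\rm part}=\frac1m\min_{x\ne0}\frac{x^{\mathsf T}Ax}{\sum_i x_{J_i}^{\mathsf T}A_{J_i}x_{J_i}},\tag{3}$$

which recovers the rate of Nesterov and Stich [3].

### 2.2 Kernel matrices

Fix a dimension $d$ and a smoothness $\alpha>0$ with $\alpha\ne1$. Put

$$s=\alpha+d/2,\qquad\beta=\min(\alpha,1),\qquad\gamma=\frac d{2\beta}.$$

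We assume $\gamma\ge1$, which excludes only $d=1$ with $\alpha>1/2$. Let $\mathcal K$ be a kernel on $\mathbb R^d$ whose reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm. The Matérn kernel of smoothness $\alpha$ is the standard example [14].

Given distinct points $\xi_1,\dots,\xi_n\in[0,1)^d$, we study

$$A=K+\lambda I,\qquad K_{ij}=\mathcal K(\xi_i,\xi_j).$$

A random block has typical spacing $h=p^{-1/d}$ and interpolation variance of order $h^{2\alpha}$. The difficulty of the instance is measured by

$$\kappa=h^{2\alpha}/\lambda.$$

Fix $D\ge1$. The points are *$r$-regular* if every dyadic subcube of $[0,1)^d$ of side $\ell\ge r$ contains between $n\ell^d/D$ and $Dn\ell^d$ of them. The constants $c,C,p_0,\kappa_0,B$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\mathcal K$ and $D$.

- An instance is **regular** if $p\ge p_0$, $\kappa\ge\kappa_0$, and the points are $h\kappa^{-1/(2\beta)}$-regular.
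- It is **dense** if, in addition, the points are $(\lambda/p)^B$-regular.

Consider independent samples from a density bounded above and below. By a Chernoff bound, with high probability they meet the first condition on the points once $n\gtrsim p\kappa^\gamma\log(p\kappa)$. They meet the second once $n$ exceeds a fixed power of $p/\lambda$. Fine grids also qualify.

## 3 Results

This section states the results; the appendix contains their proofs. The answers involve the truncated moments $M_a=M_a(\kappa)$, for $a=1,2$:

$$M_a=\int_1^\kappa x^{a-\gamma-1}\,\mathrm dx\asymp\begin{cases}\kappa^{a-\gamma},&\gamma<a,\\ \log\kappa,&\gamma=a,\\ 1,&\gamma>a.\end{cases}$$

Thus $M_1\asymp1$ except at the endpoint $\gamma=1$, where $M_1=\log\kappa$.

### 3.1 The order of $\nu$

On regular instances, the bound of [1, Lemma 3.8] reads $m\le\nu\lesssim m/\lambda$ in every dimension. Our first theorem closes this gap.

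**Theorem 3.1.** *On every regular instance,*

$$\frac1{m\kappa}\lesssim\mu\lesssim\frac{M_1}{m\kappa},\qquad\frac{mM_2}{M_1^2}\lesssim\nu\lesssim mM_2.$$

*In particular, $\nu\asymp m$ if $\gamma>2$, $\nu\asymp m\log\kappa$ if $\gamma=2$, and $\nu\asymp m\kappa^{2-\gamma}$ if $1<\gamma<2$. If $\gamma=1$, then $\mu\nu\gtrsim1/\log^2\kappa$.*

The critical dimension is therefore $4\min(\alpha,1)$. Above it, the lower bound $n/p$ is attained up to a constant, even though some blocks are arbitrarily ill-conditioned. At $\gamma=1$, the opposite bound $1/\mu$ is attained up to logarithms.

### 3.2 A lower bound beyond the standard tuning

A large $\nu$ might reflect only a poor choice of momentum. To rule this out, call an output after $T$ block solves *predictable* if it has the form

$$\hat x_T=x_0-\sum_{k=0}^{T-1}H_kv_k,\tag{4}$$

where $v_k$ is any function of $A,b,x_0,T$ and the blocks drawn before step $k$.

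Unrolling (1) shows that $y_T$ is predictable for every $\hat\mu$ and $\tau$. So are the outputs of heavy ball, schemes with unlimited memory, mini-batching, averaging and restarts, whenever their coefficients are predetermined. The definition allows $v_k$ to depend on $x_*$. It excludes weights chosen after seeing the block, as in a line search.

**Theorem 3.2.** *On every dense instance there is a starting point $x_0\ne x_*$ such that, for all $T$, every predictable output satisfies*

$$\mathbb E\|\hat x_T-x_*\|_A^2\ge\frac12\exp\Big(-\frac{CM_1^2}{mM_2}\,T\Big)\|x_0-x_*\|_A^2.$$

For $\gamma>1$, relative mean-square error $\varepsilon\le1/4$ thus requires $\Omega(\nu\log(1/\varepsilon))$ iterations. For $\gamma=1$, no predictable method improves on the worst-case iteration count of plain Gauss-Seidel by more than $O(\log^2\kappa)$.

### 3.3 Attaining the lower bound

The next theorem covers both exact and damped block solves.

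**Theorem 3.3.** *Consider a dense instance. Let $\lambda'\ge\lambda$ satisfy $\kappa':=h^{2\alpha}/\lambda'\ge\kappa_0$. Run (1) on $Ax=b$ with*

$$H_k=S_k(S_k^{\mathsf T}KS_k+\lambda'I)^{-1}S_k^{\mathsf T},\qquad\hat\mu=\frac{c_1}{m\kappa},\qquad\tau=\frac{c_2}{mM_2(\kappa')},$$

*for suitable constants $c_1,c_2>0$. Then*

$$\mathbb E\|y_k-x_*\|_A^2\le C\kappa(1-\tau)^k\|x_0-x_*\|_A^2.$$

The choice $\lambda'=\lambda$ is the algorithm of [1] with different parameters. Hence, on dense instances with $\gamma>1$ and for $\varepsilon\le1/\kappa$, the optimal complexity of predictable methods is

$$\Theta(\nu\log(1/\varepsilon)).$$

The choice $\lambda'=h^{2\alpha}/\kappa_0$ solves the same system in $O(\log(\kappa/\varepsilon))$ passes. So damping improves on the best predictable use of exact solves by an unbounded factor whenever $\gamma\le2$.

### 3.4 Fixed partitions revisited

**Corollary 3.4.** *Consider a dense instance in which $p$ divides $n$. Every partition into blocks of size $p$ has $\mu_{\rm part}\asymp\lambda/n$. Consequently:*

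1. *Without momentum, $\mu/\mu_{\rm part}\gtrsim p^{1+2\alpha/d}$ for every partition.*
2. *With momentum, every partition reaches relative mean-square error $\varepsilon\le1/4$ in $O(m\sqrt{p/\lambda}\,\log(1/\varepsilon))$ iterations. If $\gamma<3/2$, then from the starting point of Theorem 3.2, every predictable method with random blocks needs more iterations by a factor of at least*
$$c\,p^{-1/2-\alpha/d}\,\kappa^{3/2-\gamma}/\log^2\kappa.$$

The last factor diverges when $p$ is fixed and $\lambda\to0$.

### 3.5 Extending the results to the Gaussian kernel

The kernel experiments in [1] use the Gaussian kernel. The same transition occurs there, although our constants now depend on the block size.

**Proposition 3.5.** *Let $\mathcal K$ be a Gaussian kernel, let $d\ge2$, and fix $p\ge2$. Set $h=\beta=1$, $\gamma=d/2$ and $\kappa=1/\lambda$, and drop the condition $p\ge p_0$. Then Theorems 3.1–3.3 hold with all constants allowed to depend on $p$.*

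**Illustrative example.** Take a Matérn kernel with $\alpha>1$, such as $\alpha=3/2$ or $5/2$. The table gives time constants in passes. Starred entries hold up to a factor $\log^2\kappa$, and the last two rows assume dense data.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| No momentum | $\kappa^{*}$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Standard tuning | $\kappa^{*}$ | $\kappa^{3/4}$ | $\sqrt{\kappa\log\kappa}$ | $\sqrt\kappa$ |
| Best predictable method | $\kappa^{*}$ | $\sqrt\kappa$ | $\log\kappa$ | $1$ |
| Damped blocks (upper bound) | $1$ | $1$ | $1$ | $1$ |

For the Laplace kernel, $\alpha=1/2$ and $\gamma=d$. Its critical dimension is two, and predictable acceleration fails, up to logarithms, on the line.

## 4 Related Work

The relevant literature falls into two groups: (a) accelerated randomized solvers and (b) kernel interpolation on scattered points.

Gower et al. [4] extended the analysis of [1] to general sketch-and-project methods. Dereziński, LeJeune, Needell and Rebrova [5] bounded $\nu$ in terms of the spectrum, for sparse sketches after a randomized Hadamard transform. Closest to this paper, Dereziński, Needell, Rebrova and Yang [6] obtained $\nu=\tilde O(n/p)$ for uniform blocks by combining that transform with regularized projections. The idea of damping to reduce variance is theirs. Theorems 3.2 and 3.3 show that omitting it can cost a polynomial factor on natural matrices.

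For kernel regression, Rathore et al. [7] use damped Nyström blocks. They prove condition-number-free convergence under leverage score sampling and a condition on the effective dimension. Garg and Dereziński [8] analyze classical momentum with mini-batches. These works give upper bounds. We know of no earlier determination of $\nu$ for exact uniform blocks on kernel matrices.

Earlier lower bounds use specially designed instances. Lee and Sidford [9] treat single-coordinate methods, and Kidambi et al. [10] treat classical momentum. That momentum should be tuned to a statistical measure of dimension is known for stochastic least squares [11, 12]. Our Lemma A.5 implements this idea by reweighting the Lyapunov function of [1]. The martingale test vector in Theorem 3.2 is analogous to the duality used in mean-variance hedging [13].

On the interpolation side, it is classical that nearby points create small eigenvalues [14], and Barthelmé and Usevich [15] describe the spectrum as points coalesce. Local polynomial estimates and bump functions are standard tools [14, 17]. Krieg and Sonnleitner [16] showed that averaged hole sizes, rather than the largest hole, can govern approximation from random points. Lemma A.2 is in that spirit.

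## 5 Conclusion

For smooth Matérn kernels on evenly spread data, close pairs determine $\nu$ and create a transition at dimension four. On dense data they also determine the best rate of any predictable method.

Several cases remain open. We have not removed the logarithmic gap at $\gamma=1$, or treated $\alpha=1$ or $\gamma<1$. Our lower bound concerns mean-square error, and does not cover methods that reweight or reject a block after seeing it. The optimal rate for regular instances that are not dense is also unknown. We have not optimized the constants or tested the transition numerically.

# Appendix

## A.1 Preliminaries

**Notation.** We identify an index $i$ with its point $\xi_i$. The symbol $\mathbb E_q$ denotes expectation over a uniform set $J$ of size $q$, and $G_q=\mathbb E_q[H_J]$. For symmetric matrices, $X\lesssim Y$ means $X\preceq CY$. Put

$$\delta_0=\kappa^{-1/(2\beta)},\qquad\Lambda=mh^{2\alpha}=m\kappa\lambda=np^{-2s/d}.$$

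Regularity gives $m\ge2^{-d}\kappa^\gamma$, so we may assume $m\ge4$. It also gives a constant $C_1$ such that

$$\text{a ball of radius }\delta h,\text{ with }\delta\ge\delta_0,\text{ contains at most }C_1m\delta^d\text{ points.}\tag{5}$$

Constants are chosen in the order $L,t,C_0,\eta$, then $p_0,\kappa_0$, and finally $B$.

**Interpolation.** Let $\mathcal U=\mathcal H\times\mathbb R^n$. For $u=(f,g)$ define

$$\|u\|^2=\|f\|_{\mathcal H}^2+\|g\|_2^2/\lambda,\qquad u(i)=f(\xi_i)+g_i.$$

The evaluations $u\mapsto u(i)$ have Gram matrix $A$. The support of $u$ is the union of the supports of $f$ and $g$. A smooth function multiplies both components pointwise.

Given $y\in\mathbb R^n$, let $u_J$ be the element of least norm that agrees with $y$ on $J$. It is orthogonal to every element vanishing on $J$. Its vector of values is $AH_Jy$, its second component is supported on $J$, and

$$\|u_J\|^2=y^{\mathsf T}H_Jy.\tag{6}$$

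Thus $H_J$ increases with $J$, $G_q$ increases with $q$, and $H_J\preceq A^{-1}$. Taking $y=e_i$ shows that $(H_J)_{ii}$ is the least squared norm of an element equal to $1$ at $i\in J$ and to $0$ on $J\setminus i$.

For $\mathcal C\subseteq J$ we have $H_Jy=H_{J\setminus\mathcal C}\,y+H_J(y-AH_{J\setminus\mathcal C}\,y)$. The residual in this formula vanishes on $J\setminus\mathcal C$, so

$$(H_Jy)_{\mathcal C}=(H_J)_{\mathcal C\mathcal C}\,(y-u_{J\setminus\mathcal C})_{\mathcal C}.\tag{7}$$

**Sobolev spaces.** We use four standard facts.

- **(S1)** On a fixed cube, $H^s$ embeds in the Hölder space $C^{0,\beta}$. This is where $\alpha\ne1$ is needed. In particular, $\xi\mapsto\mathcal K(\cdot,\xi)\in\mathcal H$ is bounded and $\beta$-Hölder on $[0,1]^d$.
- **(S2)** On a fixed cube, every $F\in H^s$ has a polynomial $\pi$ of degree less than $s$ with $\|F-\pi\|_{H^s}\lesssim|F|_{H^s}$. Here $|\cdot|_{H^s}$ is the top-order Sobolev–Slobodeckij seminorm [17].
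- **(S3)** If $\phi$ is supported in the unit ball and its derivatives through order $\lceil s\rceil$ are bounded by $1$, then $\|\phi((\cdot-\xi)/\ell)\|_{\mathcal H}\lesssim\ell^{-\alpha}$ for $\ell\le1$. This follows by scaling.
- **(S4)** If the supports of $u_1,u_2,\ldots\in\mathcal U$ have bounded overlap, then $\|\sum u_i\|^2\lesssim\sum\|u_i\|^2$. Indeed, only boundedly many summands are nonzero at each point, or pair of points, in the integrals defining the Sobolev–Slobodeckij norm.

Let $L$ be a large power of two. A set $J$ *fills* a dyadic cube $Q$ of side $\ell$ if it meets all $L^d$ dyadic subcubes of side $\ell/L$. By convention, every set fills $[0,1)^d$. Let $\chi_Q$ be a rescaled copy of a fixed smooth cutoff, equal to $1$ on $Q$ and supported in the closed concentric cube $2Q$.

**Lemma A.1.** *Suppose $J$ fills a dyadic cube $Q$ of side $\ell\ge h$, and $v\in\mathcal U$ vanishes on $J$. Then $\|\chi_Qv\|\lesssim\|v\|$, and for $i,j\in Q$,*

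$$|v(i)|\lesssim\ell^\alpha\|v\|,\qquad|v(i)-v(j)|\lesssim\big(\ell^{\alpha-\beta}|\xi_i-\xi_j|^\beta+\sqrt\lambda\big)\|v\|.$$

*Proof.* Write $v=(f,g)$ with $\|v\|=1$. Then $|g_i|\le\sqrt\lambda\le\ell^\alpha$, so $|f|\le\ell^\alpha$ on $J$. Rescale $Q$ to the unit cube $Q_0$, turning $f$ into $F$. We claim that

$$\|F\|_{H^s(3Q_0)}\lesssim\ell^\alpha.$$

This is immediate if $\ell=1$. Otherwise, scaling and (S2) give a polynomial $\pi$ with $\|F-\pi\|_{H^s(3Q_0)}\lesssim\ell^\alpha$. By (S1), $|\pi|\lesssim\ell^\alpha$ at some point of each subcube of side $1/L$. Polynomials of bounded degree satisfy $\|\nabla\pi\|_\infty\lesssim\|\pi\|_\infty$ on $Q_0$. For large $L$ this forces $\|\pi\|_\infty\lesssim\ell^\alpha$, proving the claim.

The pointwise bounds now follow from (S1). Multiplying $F$ by the fixed cutoff and scaling back gives $\|\chi_Qf\|_{\mathcal H}\lesssim1$. ∎

## A.2 Proofs for the Order of $\nu$ (Section 3.1)

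### A.2.1 Holes

Let $\eta\in(0,1)$ be a small constant, fixed in Lemma A.3. Divide $[0,1)^d$ into *cells*, the largest dyadic cubes of diameter at most $\eta h$. Let $Z_j(J)$ count the points of $J$ in the cell of $j$, and define

$$W_q(y)=\mathbb E_q\sum_{j=1}^n\frac{|y_j-u_J(j)|^2}{1+Z_j(J)}.$$

Fix an integer $t>2s/d$ and a dyadic length $\ell_0\in[C_0h,2C_0h)$, where $C_0$ is large. Taking $p_0$ large ensures $\ell_0\le1$.

**Lemma A.2.** *For $p/2\le q<p$, we have $W_q(y)\lesssim\Lambda\,y^{\mathsf T}G_{q+t+1}y$. For all $0\le q<p$, we have $W_q(y)\lesssim n\,y^{\mathsf T}Gy$.*

*Proof.* Let $P_Q$ be the orthogonal projector onto the elements supported in $2Q$. For the dyadic cubes of any one size, (S4) gives

$$\sum_Q\|P_Qu\|^2=\Big\langle u,\sum_QP_Qu\Big\rangle\lesssim\|u\|\Big(\sum_Q\|P_Qu\|^2\Big)^{1/2}.$$

Hence

$$\sum_Q\|P_Qu\|^2\lesssim\|u\|^2.\tag{8}$$

Suppose $J$ fills $Q$, of side $\ell\ge h$, and $J'$ is obtained by adding points of $Q$ to $J$. The element $v=u_{J'}-u_J$ vanishes on $J$, and $v-\chi_Qv$ vanishes on $J'$. Orthogonality and Lemma A.1 give

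$$\|v\|^2=\langle u_{J'},v\rangle=\langle u_{J'},\chi_Qv\rangle\lesssim\|P_Qu_{J'}\|\,\|v\|.$$

Using Lemma A.1 again, for $j\in J'\setminus J$ we obtain

$$|y_j-u_J(j)|^2\lesssim\ell^{2\alpha}\|P_Qu_{J'}\|^2.\tag{9}$$

Taking $Q=[0,1)^d$ and $J'=J\cup j$ proves the second claim.

For the first claim, only terms with $j\notin J$ matter. Assign to $(J,j)$ the smallest dyadic cube $Q\ni j$ of side $\ell\ge\ell_0$ that $J$ fills. We bound the contribution of each $\ell$ using

$$\sum_{j\in J'\cap Q}\frac1{Z_j(J')}\lesssim(\ell/h)^d,\qquad\binom n{q+a}\Big/\binom nq\le(2m)^a.\tag{10}$$

The first inequality holds because each occupied cell contributes one.

For $\ell=\ell_0$, apply (9) with $J'=J\cup j$, and sum over $(J',j)$ instead of $(J,j)$. By (8) and (10), the contribution is $\lesssim mh^{2\alpha}\,y^{\mathsf T}G_{q+1}y$.

For $\ell>\ell_0$, the child of $Q$ containing $j$ is not filled. So $J$ misses one of the $(2L)^d$ dyadic cubes $R\subset Q$ of side $\ell/(2L)$. For large $C_0$, regularity gives $\gtrsim(m(\ell/h)^d)^t$ subsets $T\subseteq R\setminus j$ of size $t$. Average (9) over the sets $J'=J\cup T\cup j$.

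Given $R$, the pair $(J',j)$ determines $T=(J'\cap R)\setminus j$, and hence $J$. Moreover, $Z_j(J')\le(t+1)(1+Z_j(J))$. By (8) and (10), the contribution of $\ell$ is at most a constant times

$$\frac{\ell^{2\alpha}\,m^{t+1}(\ell/h)^d}{(m(\ell/h)^d)^t}\,y^{\mathsf T}G_{q+t+1}y=\Lambda(\ell/h)^{2s-dt}\,y^{\mathsf T}G_{q+t+1}y.$$

Since $dt>2s$, the sum over dyadic $\ell$ converges. ∎

### A.2.2 Clusters

Link two points if their distance is at most $\eta h$. A *cluster* is a set of points connected by links. For a cluster $\mathcal C$ and $i\in\mathcal C$, let $\phi_i\in\mathcal U$ have least norm subject to three conditions: it equals $1$ at $i$, vanishes on $\mathcal C\setminus i$, and is supported within distance $\eta h/3$ of $\xi_i$. Put

$$X(\mathcal C)=h^{2\alpha}\max_{i\in\mathcal C}\|\phi_i\|^2.$$

The candidate $(0,e_i)$ shows that $X(\mathcal C)\le\kappa$.

**Lemma A.3.** *If $\eta$ is small enough, then for all $j,k$ and $a\in\{1,2\}$,*

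$$\sum_{\mathcal C\ni j,\ |\mathcal C|=k}X(\mathcal C)^a\lesssim(m/4)^{k-1}M_a.$$

*Proof.* A *star* is a tuple $(i,i_1,\dots,i_N)$ of distinct points for which the vectors $z_l=(\xi_{i_l}-\xi_i)/h$ have lengths $r_1\le\dots\le r_N\le1$. Define $\Delta=1$ if $N=0$ and $\Delta=r_1$ if $N=1$. For $N\ge2$ define

$$\Delta=r_1\,\omega\,r_3\cdots r_N,\qquad\omega=\max\{r_2,\sin\angle(z_1,z_2)\}.$$

*Step 1: test functions.* Let $N_*=1$ if $\alpha<1$, and $N_*=\lceil\alpha\rceil+1$ otherwise. Form a star from $i$ and its $N_*$ nearest linked neighbors in $\mathcal C$, or all of them if there are fewer. We show that

$$h^{2\alpha}\|\phi_i\|^2\lesssim\Delta^{-2\beta}.\tag{11}$$

The affine factor $1-\langle z,w\rangle/|w|^2$ equals $1$ at the origin. With $w=z_l$, it vanishes at $z_l$. If $w$ is the point nearest the origin on the line through $z_1$ and $z_2$, it vanishes at both, and

$$|w|=\frac{r_1r_2\sin\angle(z_1,z_2)}{|z_1-z_2|}\ge\frac{r_1}2\sin\angle(z_1,z_2).$$

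We use this shared factor when $\omega>r_2$, and separate factors otherwise.

Multiply such factors by a smooth bump of radius $\varrho$ in the variable $z=(\xi-\xi_i)/h$. If every $|w|\le3\varrho$, then (S3) bounds the norm of the product by $C(\varrho h)^{-\alpha}\prod(\varrho/|w|)$.

If $N<N_*$, take $\varrho=\eta/3$ and factors vanishing at all $N$ leaves. This gives (11).

If $N=N_*$, take $\varrho=r_N/3$ and factors vanishing at the first $N-1$ leaves. For $\alpha<1$ there are no factors, and (11) is immediate. For $\alpha>1$ there are at least $N-2\ge\alpha-1$ factors, and $\prod|w|\gtrsim\Delta/r_N$. The norm is therefore $\lesssim h^{-\alpha}\varrho^{-1}r_N/\Delta$, which again gives (11).

*Step 2: counting stars.* For $\delta_0\le\delta\le1$ and $1\le N\le N_*$, we claim that

$$\#\{\text{stars with }N\text{ leaves, one prescribed entry, and }\Delta\le\delta\}\lesssim m^N\delta^d.\tag{12}$$

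By (5), constraints $r_l\le\bar r_l$ with $\bar r_l\ge\delta_0$ leave $\lesssim\prod_l m\bar r_l^{\,d}$ stars, whichever entry is prescribed. This handles stars with $r_1\le\delta$ and stars with $r_2\le\sqrt\delta$.

The remaining stars have $N\ge2$, so $\alpha>1$ and $d\ge2$. Round $\omega,r_2,\dots,r_N$ up to powers of two $\bar\omega,\bar r_2,\dots,\bar r_N$. Then

$$r_1\le\bar r_1:=\frac{2^N\delta}{\bar\omega\,\bar r_3\cdots\bar r_N}.$$

Pick $l\in\{1,2\}$ with $i_l$ not prescribed, and choose that point last. The vector $z_l$ lies in a tube of length $2\bar r_l$ and radius $\bar\omega\bar r_l\ge\delta$. Covering the tube by balls and using (5) leaves $\lesssim m\bar r_l^{\,d}\bar\omega^{d-1}$ choices. The count for these rounded values is thus at most a constant times

$$m^N\bar\omega^{d-1}\prod_l\bar r_l^{\,d}\lesssim m^N\delta^d\,\bar r_2^{\,d}/\bar\omega\le m^N\delta^d\,\bar r_2^{\,d-1}.$$

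Given $\bar r_2$, the other rounded values lie in $[\bar r_2,1]$ and have $O(\log^{N-1}(2/\bar r_2))$ possibilities. The sum over $\bar r_2$ converges because $d\ge2$. This proves (12).

*Step 3: counting clusters.* Suppose one of the stars formed in Step 1 has $\Delta\le\delta<1$. Extend its edges to a spanning tree of $\mathcal C$, rooted at $j$. There are at most $4^k$ rooted plane trees on $k$ vertices, and at most $k^{N+1}$ ways to mark the star in each.

Assign points to vertices starting from the root. Each edge outside the star offers at most $C_1\eta^dm$ choices, by (5) and $\delta_0\le\eta$. When the star is first reached, (12) bounds its completions. Choose $\eta$ so that $4C_1\eta^d\le1/8$. The number of such clusters is then

$$\lesssim k^{N_*+1}(m/8)^{k-1}\delta^d\lesssim(m/4)^{k-1}\delta^d.$$

The same count without a marked star bounds the number of all clusters of size $k$ containing $j$ by $C(m/4)^{k-1}$.

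By Step 1, $X(\mathcal C)\lesssim\max(\Delta,\delta_0)^{-2\beta}$, where $\Delta$ is the least value among the stars formed there. Summing over dyadic ranges of $\Delta$ proves the lemma, since $\sum_\delta\delta^{d-2a\beta}\asymp M_a$ over dyadic $\delta\in[\delta_0,1]$. ∎

### A.2.3 Moment estimates

**Proposition A.4.** *On a regular instance, the following hold.*

*(a) $(A+\Lambda I)^{-1}\lesssim G\lesssim(M_1/\Lambda)I$.*

*(b) $\mathbb E[H^2]\lesssim h^{-2\alpha}M_2\,G$.*

*(c) Let $R$ be a nonempty set of at most $m/4$ points inside a dyadic cube of side at most $h\delta_0$. For a uniform $J$ of size $p-1$, put*

$$Y_R=\mathbf 1\{J\cap R=\emptyset\}\;h^{2\alpha}\min_{i\in R}(H_{J\cup i})_{ii}.$$

*Then $\mathbb P(Y_R\ge cx)\gtrsim x^{-\gamma}$ for $1\le x\le\kappa$. In particular, $\mathbb E[Y_R^2]\gtrsim M_2$.*

*Proof.* (a) Put $q=p-t-1$ and $\bar u=\mathbb E_q[u_J]$. Jensen's inequality gives $\|\bar u\|^2\le y^{\mathsf T}Gy$. Since $\mathbb E_q[1+Z_j]\lesssim1$, Cauchy–Schwarz and Lemma A.2 give

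$$\sum_j|y_j-\bar u(j)|^2\lesssim W_q(y)\lesssim\Lambda\,y^{\mathsf T}Gy.$$

The lower bound follows by inserting $\bar u$ into the ridge regression identity

$$y^{\mathsf T}(A+\Lambda I)^{-1}y=\min_{u\in\mathcal U}\Big(\|u\|^2+\Lambda^{-1}\sum_j|y_j-u(j)|^2\Big).$$

For the upper bound, split $J$ into connected components $\mathcal C$. Functions $\phi_i$ from different components have disjoint supports, and $\sum_{i\in J}y_i\phi_i$ agrees with $y$ on $J$. By (6) and (S4),

$$y^{\mathsf T}H_Jy\lesssim h^{-2\alpha}\sum_{\mathcal C}|\mathcal C|\,X(\mathcal C)\sum_{i\in\mathcal C}y_i^2.$$

If $J$ has size $2p$, it contains a given $k$-set with probability at most $(2/m)^k$. Lemma A.3 now gives

$$G\preceq G_{2p}\lesssim(M_1/\Lambda)I.\tag{13}$$

(b) If $\gamma=1$, then $M_2\asymp\kappa$, and $H^2\preceq H/\lambda$ suffices. So let $\gamma>1$.

For a component $\mathcal C$ of $J$ of size $k$, bounding the norm by the trace gives $\|(H_J)_{\mathcal C\mathcal C}\|\le h^{-2\alpha}kX(\mathcal C)$. Also, $Z_j(J\setminus\mathcal C)=0$ for $j\in\mathcal C$. Apply (7), and sum over the pairs $(\mathcal C,J\setminus\mathcal C)$. Since $\binom n{p-k}/\binom np\le(2/m)^k$, Lemma A.3 yields

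$$\mathbb E\|Hy\|_2^2\lesssim h^{-4\alpha}M_2\sum_{k=1}^pk^2(2/m)^k(m/4)^{k-1}W_{p-k}(y).$$

Lemma A.2 gives $W_{p-k}(y)\lesssim k^{2s/d}\Lambda\,y^{\mathsf T}G_{2p}y$ for every $k$. For $k>p/2$, this uses its second claim and $n=\Lambda p^{2s/d}$. The series converges, so $\mathbb E[H^2]\lesssim h^{-2\alpha}M_2G_{2p}$.

Finally, $G_{2p}^{-1}\succeq A$, and (13) with $M_1\asymp1$ gives $G_{2p}^{-1}\gtrsim\Lambda I$. Thus $G_{2p}\lesssim(A+\Lambda I)^{-1}\lesssim G$.

(c) Let $Q\supseteq R$ be the dyadic cube of side $\ell_0$. Take a dyadic length $\delta h$ with $2\delta_0\le\delta\le1$. The cube of that side containing $R$ has a child $F$ disjoint from $R$. The count $Z=|J\cap F|$ satisfies $\mathbb E[Z]\asymp\delta^d$ and $\mathbb E[Z^2]\le\mathbb E[Z]+(\mathbb E[Z])^2\lesssim\delta^d$.

Let $E$ be the event that $J$ misses $R$ and fills $Q$. Condition on $j\in J$ for some $j\in F$. Then $J$ meets $R$ with probability at most $|R|/m\le1/4$. It fails to fill $Q$ with probability at most $L^d\exp(-(C_0/L)^d/(2D))\le1/4$. Hence $\mathbb E[Z\mathbf 1_E]\ge\mathbb E[Z]/2$, and Cauchy–Schwarz gives $\mathbb P(E,\ Z\ge1)\gtrsim\delta^d$.

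On this event, take $j\in J\cap F$ and $i\in R$. If $v(i)=1$ and $v$ vanishes on $J$, then Lemma A.1 and $\sqrt\lambda=h^\alpha\delta_0^\beta$ give

$$1=|v(i)-v(j)|\lesssim h^\alpha\delta^\beta\|v\|.$$

So $Y_R\gtrsim\delta^{-2\beta}$. Choosing $\delta\asymp x^{-1/(2\beta)}$ proves the tail bound, and integrating it gives the moment bound. ∎

### A.2.4 Proof of Theorem 3.1

Part (a) gives $\mu\gtrsim\lambda/(\lambda+\Lambda)\asymp1/(m\kappa)$. Part (c), with a singleton $R$ and $x=\kappa$, produces a block with $(H_J)_{ii}\gtrsim1/\lambda$. Since $H_J\preceq A^{-1}$, this implies $\lambda_{\min}(A)\lesssim\lambda$. Therefore

$$\mu\le\|G\|\lambda_{\min}(A)\lesssim\frac{M_1}{m\kappa}.$$

Next, parts (a) and (b), together with $HAH=H$, give

$$\mathbb E[HG^{-1}H]\lesssim G+\Lambda\,\mathbb E[H^2]\lesssim mM_2G.$$

This is the upper bound on $\nu$.

For the lower bound, note that $\binom n{p-1}/\binom np\ge1/m$. Applying (c) to singletons gives

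$$\frac1n\mathbb E\operatorname{Tr}(H^2)\ge\frac{h^{-4\alpha}}{nm}\sum_i\mathbb E[Y_{\{i\}}^2]\gtrsim\frac{mM_2}{\Lambda^2}.$$

Consequently,

$$\nu\ge\frac1n\mathbb E\|G^{-1/2}HG^{-1/2}\|_F^2\ge\frac{\mathbb E\operatorname{Tr}(H^2)}{n\|G\|^2}\gtrsim\frac{mM_2}{M_1^2}.\qquad∎$$

## A.3 Proofs for Dense Instances (Sections 3.2–3.4)

Let $r$ be the dyadic length with $(\lambda/p)^{B/2}\le r<2(\lambda/p)^{B/2}$. The points are $r^2$-regular. So every dyadic cube of side $r$ contains at least $r^{-d}$ points, and $n\ge r^{-2d}$.

Call a quantity *negligible* if it is at most $Cr^\beta(p/\lambda)^C$, with $C$ independent of $B$. Taking $B$ large makes such a quantity smaller than any prescribed constant times any prescribed power of $\lambda/p$. The number $1/m$ is negligible, while $\kappa$, $h^{-2\alpha}$, $M_1$ and $M_2$ are $O(1/\lambda)$. For large $B$, Proposition A.4(c) applies to each cube of side $r$.

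Let $\Pi$ be the orthogonal projector that averages a vector over each such cube. It has rank $r^{-d}$. The point counts and (S1) give

$$\|\Pi x\|_2\le r^{d/2}\|x\|_1,\qquad\|\Pi x\|_K\lesssim\|x\|_1,\qquad\|x-\Pi x\|_K\lesssim r^\beta\|x\|_1.\tag{14}$$

We also use the following fact:

$$\text{every subspace of dimension at least }m\text{ contains }w\text{ with }\|w\|_2=1,\ \|w\|_A^2\le2\lambda.\tag{15}$$

Indeed, its intersection with $\ker\Pi$ has dimension at least $m/2$. By (14), $\operatorname{Tr}((I-\Pi)K(I-\Pi))\lesssim nr^{2\beta}$. Some unit vector in the intersection therefore has $\|w\|_K^2\lesssim pr^{2\beta}$, which is negligible.

### A.3.1 Proof of Theorem 3.2

We construct a slowly growing martingale that is orthogonal in expectation to every predictable update. Put $\nu_-=mM_2/M_1^2$ and $\Sigma=\mathbb E[H^2]$.

*Step 1: a lower bound on $\Sigma$.* Apply (7) to singletons, and group the points into cubes $R$ of side $r$. This gives

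$$m\,y^{\mathsf T}\Sigma y\ge h^{-4\alpha}\sum_R\mathbb E_{p-1}\Big[Y_R^2\sum_{i\in R}|y_i-u_J(i)|^2\Big].$$

If $J$ misses $R$, the second component of $u_J$ vanishes on $R$. By (S1), the values of $u_J$ on $R$ then vary by $O(r^\beta\|u_J\|)$. Hence

$$\sum_{i\in R}|y_i-u_J(i)|^2\ge\frac12\sum_{i\in R}|(y-\Pi y)_i|^2-C|R|r^{2\beta}\|u_J\|^2.$$

We have $Y_R\le\kappa$ and $\mathbb E_{p-1}\|u_J\|^2\le\|y\|_2^2/(m\lambda)$. With Proposition A.4(c), this yields

$$m\Sigma\succeq ch^{-4\alpha}M_2(I-\Pi)-Cpr^{2\beta}\lambda^{-3}I.$$

Also $m\Sigma\gtrsim p^{-2}I$, because $\|A_J\|\lesssim p$. Averaging the two inequalities absorbs the negligible term. Inverting gives

$$\Sigma^{-1}\lesssim m\big(h^{4\alpha}M_2^{-1}I+p^2\Pi\big).$$

Define the Hilbert norm $\|w\|_*^2=\|w\|_2^2+\nu_-mp^2\|\Pi Gw\|_2^2$. Since $\|G\|\lesssim M_1/\Lambda$, we conclude that

$$w^{\mathsf T}G\Sigma^{-1}Gw\lesssim\|w\|_*^2/\nu_-.\tag{16}$$

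*Step 2: one martingale increment.* For fixed $w$ and a random block $J$, set

$$\zeta^\circ=-H\Sigma^{-1}Gw,\qquad\zeta(w,J)=\zeta^\circ-\frac{(I-SS^{\mathsf T})\,\mathbb E[\zeta^\circ]}{1-1/m}.$$

Since $H(I-SS^{\mathsf T})=0$, we have

$$\mathbb E[\zeta]=0,\qquad\mathbb E[H(w+\zeta)]=0.\tag{17}$$

Moreover, $\mathbb E\|\zeta^\circ\|_2^2$ equals the left side of (16). We claim that $\mathbb E\|\zeta\|_*^2\lesssim\mathbb E\|\zeta^\circ\|_2^2$.

First, $\|Ge_i\|_1\le\sqrt p/(m\lambda)$, and $\zeta^\circ$ has at most $p$ nonzero entries. By (14),

$$\|\Pi G\zeta^\circ\|_2\le\frac{r^{d/2}p}{m\lambda}\|\zeta^\circ\|_2.$$

So $\|\zeta^\circ\|_*^2$ exceeds $\|\zeta^\circ\|_2^2$ by only a negligible fraction.

Second, each coordinate of $\zeta^\circ$ is nonzero with probability at most $1/m$. Thus $\|\mathbb E[\zeta^\circ]\|_2^2\le\mathbb E\|\zeta^\circ\|_2^2/m$. Since $\|G\|\le1/(m\lambda)$, every vector satisfies $\|x\|_*^2\lesssim p^2\lambda^{-3}\|x\|_2^2$. The centering term therefore contributes a negligible multiple of $\mathbb E\|\zeta^\circ\|_2^2$.

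This proves the claim. Because $\zeta$ has mean zero, it follows that

$$\mathbb E\|w+\zeta\|_*^2\le(1+C/\nu_-)\|w\|_*^2.\tag{18}$$

*Step 3: duality.* By (15), there is a unit vector $w_0\in\ker(\Pi G)$ with $\|w_0\|_A^2\le2\lambda$. Note that $\|w_0\|_*=1$. Put $x_0=x_*+w_0$ and $w_{k+1}=w_k+\zeta(w_k,J_k)$, where $J_k$ is the block drawn at step $k$.

By (17), $(w_k)$ is a martingale. For $k<T$, the vector $v_k$ is determined before $J_k$, so (17) also gives

$$\mathbb E[w_T^{\mathsf T}H_kv_k]=\mathbb E[w_{k+1}^{\mathsf T}H_kv_k]=0.$$

Hence $\mathbb E[w_T^{\mathsf T}(\hat x_T-x_*)]=1$ by (4). Cauchy–Schwarz and (18) now give

$$\mathbb E\|\hat x_T-x_*\|_2^2\ge\frac1{\mathbb E\|w_T\|_2^2}\ge e^{-CT/\nu_-}.$$

The theorem follows from $A\succeq\lambda I$ and $\|x_0-x_*\|_A^2\le2\lambda$. ∎

### A.3.2 Proof of Theorem 3.3

We first prove a convergence criterion that holds for every positive definite $A$.

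**Lemma A.5.** *Let $H$ be a random positive semidefinite matrix with $HAH\preceq H$ and $G=\mathbb E[H]\succ0$. Put $\mu=\lambda_{\min}(GA)$. Suppose that $0<\hat\mu\le\mu/2$, $0<\tau\le1$, and*

$$\mathbb E\big[H(G+\tfrac\tau4A^{-1})^{-1}H\big]\preceq\frac{\hat\mu}{\tau^2}G.\tag{19}$$

*Then (1) satisfies $\mathbb E\|y_k-x_*\|_A^2\le(2+\tau/\mu)(1-\tau)^k\|x_0-x_*\|_A^2$.*

*Proof.* Subtract $x_*$ from all iterates and multiply by $A^{1/2}$. Put $P=A^{1/2}HA^{1/2}$, so that $P^2\preceq P$. Work in an orthonormal eigenbasis of $\bar P=\mathbb E[P]$, with eigenvalues $g_i\ge\mu$.

Consider one step from $(y,z)$ to $(y',z')$, conditionally on the past. Write

$$x=\frac{y+\tau z}{1+\tau},\qquad w=(1-\tau)z+\tau x,\qquad V_i=y_i^2+\frac{\hat\mu}{g_i}z_i^2.$$

Then $y'=x-Px$ and $z'=w-(\tau/\hat\mu)Px$. Expanding gives

$$\mathbb E[V_i']=(1-2g_i)x_i^2+\frac{\hat\mu}{g_i}w_i^2-2\tau w_ix_i+\Big(1+\frac{\tau^2}{\hat\mu g_i}\Big)\mathbb E[(Px)_i^2].$$

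Since $\tau w=x-(1-\tau)y$, we have $-2\tau w_ix_i\le(1-\tau)y_i^2-(1+\tau)x_i^2$. Convexity gives $w_i^2\le(1-\tau)z_i^2+\tau x_i^2$. Using $\hat\mu/g_i\le1/2$, we obtain

$$\mathbb E[V_i']\le(1-\tau)V_i-2(g_i+\tau/4)x_i^2+\Big(1+\frac{\tau^2}{\hat\mu g_i}\Big)\mathbb E[(Px)_i^2].$$

Now define $V=\sum_i\frac{g_i}{g_i+\tau/4}V_i$. Summing yields

$$\mathbb E[V']\le(1-\tau)V-2x^{\mathsf T}\bar Px+\mathbb E\|Px\|_2^2+\frac{\tau^2}{\hat\mu}\,x^{\mathsf T}\mathbb E\big[P(\bar P+\tfrac\tau4I)^{-1}P\big]x.$$

Each of the last two terms is at most $x^{\mathsf T}\bar Px$, by $P^2\preceq P$ and (19) respectively. Hence $\mathbb E[V']\le(1-\tau)V$.

To finish, note that $\|y\|_2^2\le(1+\tau/(4\mu))V$, and that the initial value of $V$ is at most $3/2$ times the initial squared error. ∎

We now verify (19), with $H$ and $G$ built from $K+\lambda'I$. That instance is regular, and $HAH\preceq H$. Since $\lambda'\le\Lambda$, Proposition A.4 gives

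$$G^{-1}\lesssim K+\Lambda I,\qquad\mathbb E[H^2]\lesssim h^{-2\alpha}M_2(\kappa')G.$$

Thus $\lambda_{\min}(GA)\gtrsim1/(m\kappa)$, and a small $c_1$ makes $\hat\mu$ admissible. Take $c_2$ small enough that $\tau\le1/m$.

For positive definite $U_1,U_2$, the form $x^{\mathsf T}(U_1+U_2)^{-1}x$ is the minimum of $x_1^{\mathsf T}U_1^{-1}x_1+x_2^{\mathsf T}U_2^{-1}x_2$ over $x_1+x_2=x$. Let $x$ have at most $p$ nonzero entries, and take $x_1=\Pi x$. By (14) and $\Lambda\le m$,

$$x^{\mathsf T}(G+\tfrac\tau4A^{-1})^{-1}x\le\Big(Cp(1+mr^d)+\frac4\tau(\lambda+Cpr^{2\beta})\Big)\|x\|_2^2\le\frac{12\lambda}\tau\|x\|_2^2.$$

The last step holds because $p(1/m+r^d)$ and $pr^{2\beta}$ are negligible.

Every vector in the range of $H$ has at most $p$ nonzero entries. The left side of (19) is therefore at most

$$\frac{12\lambda}\tau\mathbb E[H^2]\preceq\frac{CM_2(\kappa')}{\kappa\tau}G.$$

So (19) holds when $c_2\le c_1/C$. Since $\tau/\lambda_{\min}(GA)\lesssim\kappa$, Lemma A.5 proves the theorem. ∎

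### A.3.3 Proof of Corollary 3.4

Every block satisfies $\|A_J\|\asymp p$. The upper bound follows from the trace. For the lower bound, fix $f\in\mathcal H$ equal to $1$ on the unit cube. Then $p=\sum_{i\in J}f(\xi_i)\le\|f\|_{\mathcal H}\sqrt{p\|A_J\|}$.

Together with $A\succeq\lambda I$, formula (3) gives $\mu_{\rm part}\gtrsim\lambda/n$. Conversely, choose a top eigenvector of each block. These vectors span an $m$-dimensional subspace on which the denominator in (3) is $\gtrsim p\|x\|_2^2$. Fact (15) then gives $\mu_{\rm part}\lesssim\lambda/n$.

The first claim follows from $\mu\gtrsim\lambda/\Lambda=p^{1+2\alpha/d}\lambda/n$. By (2), the accelerated time constant on a partition is

$$\sqrt{m/\mu_{\rm part}}\asymp m\sqrt{p/\lambda}=mp^{1/2+\alpha/d}\sqrt\kappa.$$

Comparing this with Theorem 3.2 gives the second claim. ∎

## A.4 Proof for the Gaussian Kernel (Section 3.5)

The proofs of Theorems 3.1–3.3 use the kernel only through Proposition A.4 and the boundedness and Hölder continuity of $\xi\mapsto\mathcal K(\cdot,\xi)$. For the Gaussian kernel this map is bounded and Lipschitz. It remains to prove Proposition A.4 with $h=1$, $\Lambda=m$, and constants depending on $p$.

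For $i\in J$, form the star whose leaves are all other points of $J$, dividing distances by $\sqrt d$. The affine factors of Lemma A.3 give a polynomial $\pi$ in $\xi-\xi_i$ of degree less than $p$. It equals $1$ at $i$, vanishes on $J\setminus i$, and has coefficients $O(1/\Delta)$.

The function $\pi\,\mathcal K(\cdot,\xi_i)$ is a combination, with coefficients $O(1/\Delta)$, of derivatives of $\mathcal K(\cdot,\xi')$ in $\xi'$ at $\xi_i$. These derivatives lie in $\mathcal H$, and their norms do not depend on $\xi_i$. Hence

$$(H_J)_{ii}\lesssim\min(\kappa,\Delta^{-2}).$$

The proof of (12) works for $N=p-1$, because $d\ge2$. Each block has probability $\asymp m^{-p}$. Therefore $\mathbb E[\mathbf 1\{j\in J\}(\operatorname{Tr}H)^a]\lesssim M_a/m$ for all $j$ and $a\in\{1,2\}$. Since $H^a\preceq(\operatorname{Tr}H)^aSS^{\mathsf T}$, we obtain

$$\mathbb E[H^a]\lesssim(M_a/m)I.$$

Also $G\gtrsim I/m$, since $\|A_J\|\lesssim1$. Parts (a) and (b) follow.

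Finally, $|v(i)-v(j)|\lesssim(|\xi_i-\xi_j|+\sqrt\lambda)\|v\|$ holds for every $v\in\mathcal U$. So the proof of part (c) applies with the filling condition omitted. ∎
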